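\documentclass[10pt]{article}
\usepackage[a4paper,total={6.5in,10in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cW}{\mathcal W}
\newcommand{\cG}{\mathcal G}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The cost of long time horizons in particle approximations\\ of displacement monotone mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the error of the M\'esz\'aros--Osborne particle scheme grows with the horizon $T$, for first-order displacement monotone mean field games whose data have Lipschitz gradients. Suppose that the eigenvalues of $D^2_{pp}H$ lie in an interval $[c_0,Kc_0]$, and that $D_pH$ is $\ell$-Lipschitz in the state and $\beta$-Lipschitz in the measure. We bound the error by a multiple of $S(T)\|X_0-X_0^N\|_{L^2}+\Theta(T)M\tau$, where $\tau$ is the time-step and $M$ is the speed of the discrete solution. If $\ell=\beta=0$, then $S=T^{1/2-\sqrt K/(K+1)}$ and $\Theta=T^{2/3}$. If $\ell=0$, $\beta>0$ and $K=1$, then $S=T^{1/2}$ and $\Theta=T^2$. In all other cases $S=e^{\gamma T}$ and $\Theta=e^{2\gamma T}$, with $\gamma=\ell+\frac\beta2\frac{K-1}{K+1}$. In dimension $d\ge3$ we construct games, depending on $T$, that attain these factors up to constants. The one exception is $\Theta$ for $\beta=0<\ell$, which we attain up to a factor $T$. The lower bound for $S$ holds for every method that evaluates the data only at measures with at most $N$ atoms.
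\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Mean field games (MFGs), which go back to Lasry--Lions \cite{LL} and Huang--Malham\'e--Caines \cite{HMC}, describe equilibria in large populations of rational agents. Without noise, the value function $u$ and the population $\rho$ solve
\begin{equation}\label{mfg}
\left\{\begin{array}{ll}
-\partial_tu+H(x,-D_xu,\rho)=0&\text{in }(0,T)\times\R^d,\\[2pt]
\partial_t\rho+D_x\cdot(\rho\,D_pH(x,-D_xu,\rho))=0&\text{in }(0,T)\times\R^d,\\[2pt]
u(T,\cdot)=g(\cdot,\rho(T)),\qquad \rho(0)=\rho_0.&
\end{array}\right.
\end{equation}
M\'esz\'aros and Osborne \cite{MO} discretize the characteristics of \eqref{mfg} with $N$ particles and a time-step $\tau$. For displacement monotone $H$ and $g$ they bound the error by $C(\|X_0-X_0^N\|_{L^2}+\tau)$, where $X_0$ has law $\rho_0$ and $X_0^N$ takes $N$ values. Their result allows non-separable Hamiltonians and any horizon. The constant $C$, however, comes from Gr\"onwall's lemma and is exponential in $T$, whereas their experiments up to $T=32$ show no such deterioration. We ask how far this constant can be improved.

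\medskip
{\bf Related work.}
\medskip

\emph{Stability.} Displacement monotonicity for non-separable Hamiltonians was developed in \cite{GMMZ,MM}, and stability of \eqref{mfg} on a fixed horizon is proved in \cite{MM}. Under \emph{strong} displacement monotonicity, Cirant and M\'esz\'aros \cite{CM} obtain exponential long-time stabilization. As in \cite{MO}, we do not assume strong monotonicity. For $H=\frac12|p|^2-F(x,\mu)$ the characteristics solve $\ddot X=W(X)$ with $W$ monotone, and the solution map is a contraction by a classical argument of Barbu \cite{Ba} and Brezis \cite{Br}. This is the case $K=1$ of Proposition \ref{sep}. For $K>1$ our exponent is the reciprocal of the critical exponent found by Cialdea and Maz'ya \cite{CiMa} for the $L^p$-dissipativity of linear systems $(\mathcal Au')'$, and our proof tests the equation with the same function.

\emph{Numerical analysis.} The time discretization in \cite{MO} is the symplectic Euler method. For optimal control problems it is analysed on a fixed horizon in \cite{Sa,KLSST}. Comparing two inputs that an algorithm cannot distinguish is a standard device of information-based complexity \cite{TWW}. Arnese and Lacker \cite{AL} place a $\cW_1$-distance in a drift to show that Lipschitz coefficients do not give dimension-free rates, and we use a similar term to create the perturbation that our games amplify. We know of no earlier lower bound on the growth in $T$ of the error for displacement monotone MFGs.

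\medskip
{\bf Contributions.}
\medskip

We work under the assumptions of \cite{MO}. The growth in $T$ is decided by three numbers $K\ge1$ and $\beta,\ell\ge0$ such that
\begin{equation}\label{param}
c_0I\le D^2_{pp}H\le Kc_0I,\qquad |D_pH(x,p,\mu)-D_pH(x',p,\mu')|\le\ell|x-x'|+\beta\,\cW_1(\mu,\mu').
\end{equation}
Set
\[
\vartheta=\frac{2\sqrt K}{K+1},\qquad \alpha=\frac{1-\vartheta}2,\qquad \gamma=\ell+\frac\beta2\,\frac{K-1}{K+1},
\]
and define $S$ and $\Theta$ by the following table, whose rows cover all values of $(K,\beta,\ell)$.
\begin{equation}\label{table}
\begin{array}{cl|c|c}
&&S(T)&\Theta(T)\\ \hline
\text{(I)}&\ell=\beta=0&T^{\alpha}&T^{2/3}\rule{0pt}{11pt}\\
\text{(II)}&\ell=0,\ \beta>0,\ K=1&T^{1/2}&T^2\\
\text{(III)}&\gamma>0&e^{\gamma T}&e^{2\gamma T}
\end{array}
\end{equation}
Theorem \ref{upper} bounds the error by a multiple of $S(T)\|X_0-X_0^N\|_{L^2}+\Theta(T)M\tau$, where $M$ is the speed of the discrete solution. For $d\ge3$, Theorem \ref{lowerN} shows that no $N$-particle method improves on $S(T)$ in the worst case. For $d\ge3$, Theorem \ref{lowertau} shows that the scheme attains $\Theta(T)$, up to a factor $T$ when $\beta=0<\ell$.

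Exponential growth for $\ell>0$ is to be expected from $H=\frac12|p|^2+\ell\,p\cdot x$. The main interest is in $\ell=0$, which holds in all three experiments of \cite{MO}. In this case separable Hamiltonians give polynomial growth, and so do non-separable ones with $K=1$. Non-separability together with $K>1$ allows exponential growth, at the exact rate $\frac\beta2\frac{K-1}{K+1}$.

\medskip
{\bf Outline.}
\medskip

Sections \ref{s:set} and \ref{s:disc} recall the continuous and discrete problems, and Section \ref{s:main} states the results. The upper bounds are proved in Sections \ref{s:stab} and \ref{s:err}. In Section \ref{s:constr} we build autonomous games with a prescribed time-dependent linearization. These give the lower bounds in Section \ref{s:low}.

\section{Setting and Continuous Problem}\label{s:set}

\subsection*{Basic notation.}
Let $\cH=L^2(\Omega;\R^d)$ for a non-atomic probability space $\Omega$, with inner product $\ip\cdot\cdot$ and norm $\|\cdot\|$. The law of $X$ is $\cL_X$, and the mean of $\mu$ is $m(\mu)$. Matrices carry the operator norm. A matrix $B$ is \emph{accretive} if $\xi\cdot B\xi\ge0$ for all $\xi$. We write
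\[
V(X,Y)=D_pH(X,Y,\cL_X),\qquad W(X,Y)=-D_xH(X,Y,\cL_X),\qquad G(X)=D_xg(X,\cL_X).
\]
To two pairs $(X_1,Y_1),(X_2,Y_2)\in\cH^2$ we associate
\begin{equation}\label{diff}
\begin{gathered}
\xi=X_1-X_2,\qquad\eta=Y_1-Y_2,\qquad v=V(X_1,Y_1)-V(X_2,Y_2),\\
w=W(X_1,Y_1)-W(X_2,Y_2),\qquad D=\ip v\eta+\ip w\xi .
\end{gathered}
\end{equation}

\subsection*{Standing assumptions.}
The class $\cG=\cG(K,\beta,\ell,\Lambda)$ consists of the \emph{games} $(H,g)$ with the following properties.
\begin{enumerate}[label=(A\arabic*),itemsep=1pt]
\item $H$ and $g$ are $C^2$ in $(x,p)$, and $\cW_1$-continuous in $\mu\in\mathcal P_2(\R^d)$ locally uniformly in $(x,p)$. The maps $D_xH$, $D_pH$, $D_xg$ are $\Lambda$-Lipschitz, with $\cW_1$ as the metric on measures.
\item \eqref{param} holds for some $c_0\ge1/\Lambda$.
\item (Displacement monotonicity.) For all pairs, $D\ge0$ and $\ip{G(X_1)-G(X_2)}\xi\ge0$.
\item $\sup_\mu|D_pH(0,p,\mu)|<\infty$ for each $p$. The Lagrangian satisfies $L(x,v,\mu)\ge\varphi_1(|v|)-\varphi_2(\mu)(1+|x|)$, and $g(x,\mu)\ge-\varphi_2(\mu)$. Here $\varphi_1$ is superlinear, and $\varphi_2$ is bounded on sets of bounded second moment.
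\end{enumerate}
Every game satisfying the standing assumptions of \cite{MO} lies in such a class. Condition (A4) is used only to quote well-posedness. Constants in $\lesssim$, $\gtrsim$, $\asymp$, and constants named $C$, depend only on $(K,\beta,\ell,\Lambda)$, and \emph{never on $T$}.

\subsection*{The continuous problem.}
By \cite[Theorems 4.1 and 4.5]{MM}, as recalled in \cite[Section 2]{MO}, for every game and every $X_0\in\cH$ the system
\begin{equation}\label{ham}
\dot X=V(X,Y),\qquad\dot Y=W(X,Y),\qquad X(0)=X_0,\qquad Y(T)=-G(X(T))
\end{equation}
has a unique solution in $C^1([0,T];\cH^2)$. If $\cL_{X_0}=\rho_0$, then the solution of \eqref{mfg} satisfies $\rho(t)=\cL_{X(t)}$ and $Y(t)=-D_xu(t,X(t))$. We put $M_*=\sup_t(\|\dot X\|+\|\dot Y\|)$.

\section{The Discrete Problem}\label{s:disc}

Let $\tau=T/n_T$ with $n_T\in\mathbb N$, let $t_n=n\tau$, and let $X_0^N\in\cH$ take at most $N$ values. In nodal form, the scheme of \cite{MO} is
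\begin{equation}\label{scheme}
\begin{gathered}
X^n-X^{n-1}=\tau V(X^n,Y^{n-1}),\qquad Y^n-Y^{n-1}=\tau W(X^n,Y^{n-1}),\qquad1\le n\le n_T,\\
X^0=X_0^N,\qquad Y^{n_T}=-G(X^{n_T}),
\end{gathered}
\end{equation}
with unknowns that are constant on the level sets of $X_0^N$. It has a unique solution for all sufficiently small $\tau$ \cite[Theorems 4.1 and 4.2]{MO}. Let $\bar X,\bar Y$ take the nodal values at the nodes, and the values $X^n,Y^{n-1}$ on $(t_{n-1},t_n)$. Let $\hat X,\hat Y$ be the piecewise affine interpolants. Define
\[
\Err=\sup_t\|X-\bar X\|+\sup_t\|Y-\bar Y\|,\qquad M=\max_n\frac{\|X^n-X^{n-1}\|+\|Y^n-Y^{n-1}\|}\tau .
\]
Note that $\Err\ge\sup_t\cW_2(\rho(t),\cL_{\bar X(t)})$.

For $\mathcal Tx=x_0+\varepsilon x$, with $x_0\in\R^d$ and $\varepsilon>0$, the class $\cG$ is invariant under
\begin{equation}\label{scale}
(H,g)\longmapsto\big(\varepsilon^{-2}H(\mathcal Tx,\varepsilon p,\mathcal T_\#\mu),\ \varepsilon^{-2}g(\mathcal Tx,\mathcal T_\#\mu)\big).
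\end{equation}
This maps exact and discrete solutions $(X,Y)$ to $(\mathcal T^{-1}X,Y/\varepsilon)$. Hence a bound on the time-step error must contain a factor, such as $M$, that scales with the solution.

\section{Main results}\label{s:main}

Throughout, $S$ and $\Theta$ are given by \eqref{table}.

\begin{theorem}[Upper bounds]\label{upper}
Let $d\ge1$, $T\ge1$ and $(H,g)\in\cG$. Any two solutions of \eqref{ham} satisfy
\begin{equation}\label{stab}
\sup_t\big(\|X_1-X_2\|+\|Y_1-Y_2\|\big)\lesssim S(T)\,\|X_1(0)-X_2(0)\|.
\end{equation}
Any solution of \eqref{scheme} with $\tau\le1$ satisfies
\begin{equation}\label{err}
\Err\lesssim S(T)\,\|X_0-X_0^N\|+\Theta(T)\,M\tau .
\end{equation}
\end{theorem}

The number $M$ is computable. Since $M\le M_*+C\,\Err$, it can be replaced by $M_*$ once $\tau\Theta(T)$ is small.

For the first lower bound, let $e_N(\mu)=\inf\cW_1(\mu,\nu)$, where $\nu$ ranges over the probability measures supported on at most $N$ points. We call such $\nu$ \emph{$N$-atomic}.

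\begin{theorem}[Lower bound for all particle methods]\label{lowerN}
Let $d\ge3$. There exist $\Lambda,T_0,c>0$, depending only on $(K,\beta,\ell)$, with the following property. For every $T\ge T_0$, every $N$ and every compactly supported $\rho_0$, there are two games in $\cG(K,\beta,\ell,\Lambda)$ whose data coincide at all $N$-atomic measures, and whose equilibria $\rho^0,\rho^1$ issued from $\rho_0$ satisfy
\[
\cW_1(\rho^0(T),\rho^1(T))\ge c\,S(T)\,e_N(\rho_0).
\]
\end{theorem}

\begin{theorem}[Lower bound for the time-step error]\label{lowertau}
Let $d\ge3$. There exist $\Lambda,T_0,c>0$, depending only on $(K,\beta,\ell)$, with the following property. For every $T\ge T_0$ there are a game in $\cG(K,\beta,\ell,\Lambda)$ and a constant initial datum $X_0=X_0^N$ such that $M_*\le1$ and
\[
\liminf_{\tau\to0}\frac{\Err}\tau\ge
\begin{cases}c\,\Theta(T)/T&\text{if }\beta=0<\ell,\\ c\,\Theta(T)&\text{otherwise.}\end{cases}
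\]
In case {\rm(I)} the Hamiltonian can be taken of the form $\frac12|p|^2-F(x,\mu)$.
\end{theorem}

An \emph{$N$-particle method} is any algorithm, possibly adaptive and randomized, that knows $\rho_0$ and evaluates $H$, $g$ and their $(x,p)$-derivatives only at $N$-atomic measures. The number of evaluations is not limited, and the output may be any measure.

\begin{corollary}\label{cor}
Let $d\ge3$, let $\rho_0$ be uniform on $[0,1]^d$, and let $\Lambda$ and $T\ge T_0$ be as in Theorem \ref{lowerN}. Among $N$-particle methods, the best worst-case expected $\cW_2$-error for $\rho(T)$ over $\cG$ is of exact order $S(T)N^{-1/d}$, with constants that also depend on $d$. The scheme \eqref{scheme} attains this order.
\end{corollary}

\begin{proof}
The output has the same law for the two games of Theorem \ref{lowerN}, and $e_N(\rho_0)\ge c_dN^{-1/d}$. The triangle inequality gives the lower bound. For the upper bound, quantize $X_0$ on a uniform grid, decrease $\tau$ until $\Theta(T)M\tau\le N^{-1/d}$, and apply \eqref{err}.
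\end{proof}

\begin{remark}
These are worst-case statements. The games depend on $T$, and in Theorem \ref{lowerN} also on $N$ and $\rho_0$. The class $\cG$ does not restrict the speed $M_*$, which is large in the games of Theorem \ref{lowerN}. Since an $N$-atomic initial measure stays $N$-atomic, its equilibrium is common to those two games, so \eqref{stab} is sharp as well. We claim no lower bounds for $d\le2$, and we leave open the factor $T$ in Theorem \ref{lowertau}.
\end{remark}

\section{Stability on long time horizons}\label{s:stab}

For differences as in \eqref{diff}, assumptions (A1) and (A2) give $D\ge c_0\|\eta\|^2-C\|\xi\|\|\eta\|-C\|\xi\|^2$. Together with (A3),
\begin{equation}\label{basic}
D\ge0,\qquad\|v\|+\|w\|\lesssim\|\xi\|+\|\eta\|,\qquad\|\eta\|\lesssim\|\xi\|+\sqrt D .
\end{equation}
For curves $\xi,\eta$ we write $r=\|\xi\|$ and $E=-\ip\xi\eta$. If both pairs satisfy the terminal condition in \eqref{ham}, then $E(T)\ge0$ by (A3).

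\begin{lemma}[Energy bound]\label{energy}
Let $T\ge1$. Let $\xi,\eta$ be Lipschitz curves in a Hilbert space with $E(T)\ge0$. Suppose that bounded measurable curves $v,w$, with $D=\ip v\eta+\ip w\xi$, satisfy \eqref{basic} and $\|\dot\xi-v\|+\|\dot\eta-w\|\le R(t)$. Put $Q=r(0)^2+\int_0^T(Rr+R^2)$. Then
\[
\|\eta(0)\|^2+\sup_tE+\int_0^TD\lesssim Q,\qquad\sup_t\|\eta\|\lesssim\sup_tr+\sqrt Q .
\]
\end{lemma}

\begin{proof}
On any interval $I\subset[0,T]$ of length one,
\begin{equation}\label{local}
\sup_I\|\eta\|\le\int_I(\|\eta\|+\|\dot\eta\|)\lesssim\int_I(r+\sqrt D+R).
\end{equation}
Also $\dot r\lesssim r+\sqrt D+R$. Gr\"onwall's lemma on $[0,1]$ and \eqref{local} give $\|\eta(0)\|^2\lesssim Q+\int_0^TD$. Hence $E(0)\le r(0)\|\eta(0)\|\le CQ+\frac14\int_0^TD$. On the other hand,
\[
-\dot E\ge D-R(r+\|\eta\|)\ge\tfrac12D-C(Rr+R^2),
\]
so $E(t)+\frac12\int_0^tD\le E(0)+CQ$. Taking $t=T$ gives $\int_0^TD\lesssim Q$. The other bounds follow from the inequalities above.
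\end{proof}

The next lemma produces the rate $\gamma$. Its proof also applies (A3) at an auxiliary momentum, chosen to minimize $D$.

\begin{lemma}[Velocity bound]\label{key}
Let $\kappa=2Kc_0/(K+1)$. Differences as in \eqref{diff} satisfy
\[
\|v+\kappa\eta\|\le\gamma\|\xi\|+C\sqrt D .
\]
\end{lemma}

\begin{proof}
Mollifying $H$ in $p$ preserves the Lipschitz bounds, (A2) and (A3). It also makes $D_pD_pH$ and $D_xD_pH$ Lipschitz in all variables. By approximation we may assume this regularity, and that $\xi,\eta$ are bounded.

Put $(X_{(j)},Y_{(j)})=(X_2,Y_2)+\frac jn(\xi,\eta)$ and $\mu_j=\cL_{X_{(j)}}$. Fix $0\le j<n$. Let $a$ and $\Sigma$ be the values of $D_pD_pH$ and $D_xD_pH$ at $(X_{(j)},Y_{(j)},\mu_j)$, and let
\[
b=n\big[D_pH(X_{(j)},Y_{(j)},\mu_{j+1})-D_pH(X_{(j)},Y_{(j)},\mu_j)\big].
\]
Then $|\Sigma|\le\ell$ and $|b|\le\beta\|\xi\|$ almost surely. Uniformly in $j$ and for $y$ in bounded subsets of $L^\infty$,
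\begin{align*}
v_j(y)&:=n\big[V(X_{(j+1)},Y_{(j)}+y/n)-V(X_{(j)},Y_{(j)})\big]=ay+\Sigma\xi+b+O(1/n),\\
w_j(y)&:=n\big[W(X_{(j+1)},Y_{(j)}+y/n)-W(X_{(j)},Y_{(j)})\big]=w_j(0)-\Sigma^\top y+O(1/n).
\end{align*}
By (A3),
\[
0\le D_j(y):=\ip{v_j(y)}y+\ip{w_j(y)}\xi=\ip{ay+b}y+\ip{w_j(0)}\xi+O(1/n).
\]
The quadratic expression on the right is minimal at $y_0=-\frac12a^{-1}b$. Since $D_j(y_0)\ge0$, we get $c_0\|\eta-y_0\|^2\le D_j(\eta)+O(1/n)$. Moreover,
\[
v_j(\eta)+\kappa\eta=(a+\kappa)(\eta-y_0)+\tfrac12(I-\kappa a^{-1})b+\Sigma\xi+O(1/n),
\]
and $|I-\kappa a^{-1}|\le\frac{K-1}{K+1}$. Therefore
\[
\|v_j(\eta)+\kappa\eta\|\le\gamma\|\xi\|+C\sqrt{D_j(\eta)}+O(n^{-1/2}).
\]
The averages of $v_j(\eta)$ and $D_j(\eta)$ over $j$ are $v$ and $D$. Average, use concavity of the square root, and let $n\to\infty$.
\end{proof}

\begin{proposition}[Stability with residuals]\label{forced}
Let $T\ge1$ and $\Gamma(t)^2=e^{2\gamma t}+\int_0^te^{2\gamma s}\,ds$. Let $(X_2,Y_2)$ solve \eqref{ham}. Let $(X_1,Y_1)$ be a Lipschitz curve that satisfies the terminal condition and $\|\dot X_1-V(X_1,Y_1)\|+\|\dot Y_1-W(X_1,Y_1)\|\le R$ for a constant $R$. Then
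\[
\sup_t(\|\xi\|+\|\eta\|)\lesssim\Gamma(T)\Big(\|\xi(0)\|+R\int_0^T\Gamma\Big).
\]
\end{proposition}

\begin{proof}
By Lemmas \ref{energy} and \ref{key},
\[
\tfrac12\tfrac d{dt}r^2\le\ip{v+\kappa\eta}\xi+\kappa E+Rr\le\gamma r^2+(C\sqrt D+R)\,r+CQ .
\]
Let $U_t=\max_{s\le t}e^{-\gamma s}r(s)$ and $I_t=\int_0^te^{-2\gamma s}ds$. Multiply by $e^{-2\gamma t}$, integrate, and use $\int_0^T(D+R^2)\lesssim Q$. This gives $U_t^2\lesssim Q+U_t\sqrt{I_tQ}+I_tQ$. Since $\Gamma(t)^2=e^{2\gamma t}(1+I_t)$, we obtain $r(t)\lesssim\Gamma(t)\sqrt Q$. Inserting this in the definition of $Q$, and using $\sqrt T\le\int_0^T\Gamma$, we find $\sqrt Q\lesssim r(0)+R\int_0^T\Gamma$. The bound on $\eta$ follows from Lemma \ref{energy}.
\end{proof}

In case (I), $D_pH$ depends on $p$ only. Thus $V=V(Y)$ and $W=W(X)$. Taking $Y_1=Y_2$ in (A3) shows that $W$ is monotone.

\begin{proposition}[The separable case]\label{sep}
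In case {\rm(I)}, estimate \eqref{stab} holds.
\end{proposition}

\begin{proof}
By Lemma \ref{energy}, $E(0)\lesssim r(0)^2$, and it suffices to bound $r$. We have $\dot\xi=v=a\eta$, where $a$ is an average of Hessians of $H$. It is self-adjoint on $\cH$, with $c_0\le a\le Kc_0$. Since $-\dot E\ge\ip v\eta$ and $E(T)\ge0$,
\begin{equation}\label{tail}
\int_t^T\|v\|^2\le Kc_0\,E(t).
\end{equation}
If $K=1$, then $\frac d{dt}r^2=-2c_0E\le0$, and we are done. Let $K>1$ and $q=1/\alpha>2$. By \eqref{tail}, $r$ stays zero once it vanishes, so we may work where $r>0$. Put $e=\xi/r$. Then
\[
\ip v\eta\ge\vartheta\|v\|\|\eta\|,\qquad2\ip ve\ip e\eta\ge\ip v\eta-\|v\|\|\eta\| .
\]
The first is Kantorovich's inequality, which follows from $(a-c_0)(Kc_0-a)\ge0$. The second holds because $2e\otimes e-I$ is an isometry. Hence
\[
\tfrac d{dt}(r^{q-2}E)\le-r^{q-2}\big[\ip v\eta+(q-2)\ip ve\ip e\eta\big]\le-r^{q-2}\|v\|\|\eta\|(1-q\alpha)=0 .
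\]
So $r^{q-2}E\lesssim r(0)^q$. Suppose that $\bar r=\max r$ exceeds $2r(0)$, and let $t_0$ be the first time at which $r=\bar r/2$. By \eqref{tail},
\[
(\bar r/2)^2\le T\int_{t_0}^T\|v\|^2\lesssim T\,E(t_0)\lesssim T\,r(0)^q(\bar r/2)^{2-q}.
\]
This gives $\bar r\lesssim T^\alpha r(0)$.
\end{proof}

\section{Error bounds for the scheme}\label{s:err}

\begin{proof}[Proof of Theorem \ref{upper} in cases {\rm(II)} and {\rm(III)}]
Here $\Gamma(T)\lesssim S(T)$ and $\Gamma(T)\int_0^T\Gamma\lesssim\Theta(T)$. Proposition \ref{forced} with $R=0$ gives \eqref{stab}. The pair $(\hat X,\hat Y)$ satisfies the terminal condition, lies within $M\tau$ of $(\bar X,\bar Y)$, and has derivative $(V,W)(\bar X,\bar Y)$. Its residual is therefore at most $CM\tau$, and Proposition \ref{forced} gives \eqref{err}.
\end{proof}

In case (I) this argument is wasteful. We use a better interpolant, shifted by half a step.

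\begin{proof}[Proof of Theorem \ref{upper} in case {\rm(I)}]
By Proposition \ref{sep} we may assume $X_0=X_0^N$. Put $\varepsilon=M\tau$. We must show that $\Err\lesssim T^{2/3}\varepsilon$.

\emph{Step 1: a discrete identity.} Let $V^n=V(Y^{n-1})$, $W^n=W(X^n)$ and $d_n=\ip{W^n-W^{n-1}}{X^n-X^{n-1}}\ge0$. For $1\le n<n_T$,
\[
c_0\tau^2\|W^n\|^2+d_{n+1}\le\ip{V^{n+1}-V^n}{Y^n-Y^{n-1}}+d_{n+1}=\tau\big(\ip{V^{n+1}}{W^{n+1}}-\ip{V^n}{W^n}\big).
\]
Sum over $n$, and bound the end terms using the Lipschitz property and $\tau\le1$. We get
\begin{equation}\label{discreg}
\tau^2\sum_{n=0}^{n_T}\|W^n\|^2+\sum_{n=1}^{n_T}d_n\lesssim\tau M^2 .
\end{equation}

\emph{Step 2: the interpolant.} Let $\hat W$ be the piecewise affine interpolant of $(W^n)$. Extend $\hat X$ and $\hat W$ by constants to $[T,T+\tau/2]$, and set
\[
\check Y(t)=Y^{n_T}-\int_t^{T+\tau/2}\hat W,\qquad\mathsf F=\dot{\hat X}-V(\check Y).
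\]
Then $\check Y(t_n)=Y^n-\frac\tau2W^n$. So $\|\check Y-Y^{n-1}\|\le\tau(\|W^{n-1}\|+\|W^n\|)$ on $[t_{n-1},t_n]$. By \eqref{discreg}, and since $\|\mathsf F\|\lesssim M$ after time $T$,
\[
\int_0^T\|\mathsf F\|^2\lesssim\varepsilon^2,\qquad\int_T^{T+\tau/2}\|\mathsf F\|\lesssim\varepsilon .
\]
At $t=t_{n-1}+s\tau$ with $0\le s\le1$, and for any $Z\in\cH$,
\begin{align*}
\ip{\hat W-W(Z)}{\hat X-Z}={}&s\ip{W^n-W(Z)}{X^n-Z}\\
&+(1-s)\ip{W^{n-1}-W(Z)}{X^{n-1}-Z}-s(1-s)d_n\ \ge\ -d_n/4 .
\end{align*}
This is the transportation formula of \cite{BSS}. For $t\ge T$ the left side is non-negative.

\emph{Step 3: comparison.} For $t\in[0,T]$ let $\xi(t)=\hat X(t+\tau/2)-X(t)$ and $\eta(t)=\check Y(t+\tau/2)-Y(t)$. Then $\|\xi(0)\|\le\varepsilon$, and $\ip\xi\eta(T)\le0$ by (A3). By Step 2, when $t+\tau/2\in(t_{n-1},t_n)$,
\[
\tfrac d{dt}\ip\xi\eta\ge c_0\|\eta\|^2-\|\mathsf F(t+\tau/2)\|\|\eta\|-d_n/4,
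\]
where $d_{n_T+1}=0$. Let $\mathfrak y=\max\{\varepsilon,\sup_t\|\eta\|\}$. Integrating and using \eqref{discreg}, we obtain
\begin{equation}\label{L2eta}
\int_0^T\|\eta\|^2\lesssim\varepsilon\mathfrak y .
\end{equation}
We have $\|\dot\xi\|\lesssim\|\eta\|+\|\mathsf F(\cdot+\tau/2)\|$ and $\|\dot\eta\|\lesssim\|\xi\|+\varepsilon$. Hence
\[
\sup_t\|\xi\|+\sup_t\|\dot\eta\|\lesssim\sqrt{T\varepsilon\mathfrak y}.
\]
If $\varepsilon=0$ there is nothing more to prove. If $\mathfrak y>\varepsilon>0$, then $\|\eta\|\ge\mathfrak y/2$ on an interval of length $\gtrsim\min\{1,\sqrt{\mathfrak y/(T\varepsilon)}\}$. Comparing with \eqref{L2eta} gives $\mathfrak y\lesssim T^{1/3}\varepsilon$, which also holds if $\mathfrak y=\varepsilon$. Therefore $\sup_t\|\xi\|\lesssim T^{2/3}\varepsilon$. The shifted interpolants lie within $C\varepsilon$ of $(\bar X,\bar Y)$, which completes the proof.
\end{proof}

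\section{Games with a prescribed linearization}\label{s:constr}

The extremal behaviour is easiest to find in linear systems with time-dependent coefficients. We embed such systems in autonomous games by using the first coordinate as a clock.

From now on $d\ge3$, $T\ge4$ and $J=[-1,T+1]$. Implicit constants depend only on $(K,\beta,\ell)$. We write $\R^d=\R\times\C\times\R^{d-3}$, regard $\C$ as a subspace, and let $\Pi$ be the orthogonal projection onto it. A dot between vectors is the real inner product.

\subsection{Linear models}
A \emph{linear model} consists of a number $\lambda\in\C$ with $|\lambda|\le\ell$, smooth maps $z_*:J\to\C$ and $a,b,B:J\to\R^{d\times d}$, and a matrix $P$. Put
\[
\Sigma x=\lambda\,\Pi x,\qquad x_*(t)=(e^{t-T},z_*(t),0),\qquad y_*=\dot x_*-\Sigma x_*,\qquad\cJ=\begin{pmatrix}\Sigma+b&a\\B&-\Sigma^\top\end{pmatrix}.
\]
We require the following on $J$.
\begin{enumerate}[label=(M\arabic*),itemsep=1pt]
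\item $|\ddot y_*+\Sigma^\top\dot y_*-\dot x_*|<e^{t-T}$.
\item $a$ is symmetric, $K^{-1}I\le a\le I$, and $a$ is the identity on $\C^\perp$. Also $a(t)=I$ for $t$ near the support of $z_*$.
\item $|b|\le\beta$, and the matrices $P$ and $\tilde B=B-\frac14b^\top a^{-1}b$ are accretive.
\item $b\dot x_*=0$ and $B\dot x_*=\ddot y_*+\Sigma^\top\dot y_*$.
\end{enumerate}
The role of $\tilde B$ comes from the identity
\begin{equation}\label{square}
\eta\cdot(a\eta+b\xi)+\xi\cdot B\xi=\big|a^{1/2}(\eta+\tfrac12a^{-1}b\xi)\big|^2+\xi\cdot\tilde B\xi .
\end{equation}

\begin{lemma}[Realization]\label{real}
Given a linear model and $\delta\in(0,1)$, there are smooth functions $h(p,m)$ and $A(m)$ such that, with $m=m(\mu)$,
\[
H=h(p,m)+p\cdot\Sigma x-x\cdot A(m)-\tfrac12|x-m|^2,\qquad g=\tfrac12|x-m|^2+x\cdot\big(P(m-x_*(T))-y_*(T)\big)
\]
have the following properties.
\begin{enumerate}[label=\rm(\roman*),itemsep=1pt]
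\item $(H,g)\in\cG(K,\beta,\ell,\Lambda)$, where $\Lambda$ depends only on $K,\beta,\ell$ and on bounds for $|B|$ and $|P|$.
\item $(x_*,y_*)$ solves \eqref{ham}. Along it, $(D_pD_ph,D_mD_ph,DA)=(1-\delta)(a,b,B)+\delta(I,0,B_0)$, where $|B_0|\le2$.
\item Let $\theta(m)=T+\log m_1$ for $m_1>0$. There is a function $0\le\sigma(m)\le1-\delta$, vanishing unless $\theta(m)\in J$, such that for all $p,m,\xi,\eta\in\R^d$,
\[
\eta\cdot(D_pD_ph\,\eta+D_mD_ph\,\xi)+\xi\cdot DA\,\xi\ge\sigma\,\xi\cdot\tilde B(\theta)\xi+\tfrac14(1-\sigma)|\xi|^2 .
\]
\end{enumerate}
If $a\equiv I$ and $b\equiv0$, then $h=\frac12|p|^2$.
\end{lemma}

\begin{proof}
\emph{Construction.} The curve $\dot y_*+\Sigma^\top y_*-x_*$ lies in $\C$. By (M1) there is a smooth $\psi:\R\to\C$, with $|\psi'|\le1$, such that $A_0(m)=m+\psi(m_1)$ satisfies $A_0(x_*)=\dot y_*+\Sigma^\top y_*$ on $J$. Then $\xi\cdot DA_0\xi\ge\frac12|\xi|^2$. Put $B_0(t)=DA_0(x_*(t))$. We have $DA_0(m)=B_0(\theta(m))$ when $\theta(m)\in J$, and $(B-B_0)\dot x_*=0$ by (M4).

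Fix a smooth $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. The cut-off $\chi_\epsilon(u)=\chi(\epsilon\log(|u|/\epsilon))$ equals $1$ near $0$ and vanishes for $|u|\ge\epsilon$. It satisfies $|u||D\chi_\epsilon|+|u|^2|D^2\chi_\epsilon|=O(\epsilon)$. Let $\chi_J$ be a cut-off equal to $1$ on $[0,T]$ and supported in the interior of $J$. With $\theta=\theta(m)$, $m^\perp=m-x_*(\theta)$ and $q=\Pi p$, define
\begin{align*}
\sigma(m)&=(1-\delta)\chi_J(\theta)\chi_\epsilon(m^\perp),\\
A(m)&=A_0(m)+\sigma\,(B-B_0)(\theta)\,m^\perp,\\
h(p,m)&=\tfrac12|p|^2+\sigma\,p\cdot b(\theta)m^\perp+\tfrac12\sigma\,\chi_{\epsilon'}(q)\,q\cdot(a(\theta)-I)q .
\end{align*}
If $\beta=0$, then $h$ must not depend on $m$. In that case we replace $\sigma$ and $a(\theta)$ in the last term by $(1-\delta)\chi_J(\theta(p))$ and $a(\theta(p))$. Terms containing $\chi_J$ are extended by zero.

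\emph{Derivatives.} Below, $o(1)$ is uniform in $(p,m)$ as first $\epsilon'\to0$ and then $\epsilon\to0$, with the model and $\delta$ fixed. We have $Dm^\perp=I-\dot x_*\otimes D\theta$, and both $b$ and $B-B_0$ annihilate $\dot x_*$. Hence
\begin{equation}\label{derivs}
\begin{gathered}
DA=(1-\sigma)DA_0+\sigma B+o(1),\qquad D_mD_ph=\sigma b+o(1),\\
D_pD_ph=I+\sigma\chi_{\epsilon'}(q)(a-I)+o(1).
\end{gathered}
\end{equation}
For $\beta=0$ the last formula holds with the replacement just described.

Along $(x_*,y_*)$ we have $\theta(x_*)=\theta(y_*)=t$ and $m^\perp=0$. By (M2), at each time either $q=0$ or $a=I$ near that time. Thus $D_ph=y_*$, $A=A_0$, and the $o(1)$ terms in \eqref{derivs} vanish. This proves (ii).

Let $\beta>0$. Since $\chi_{\epsilon'}(a-I)\ge a-I$, the left side of (iii) is at least
\[
\sigma\big[\eta\cdot(a\eta+b\xi)+\xi\cdot B\xi\big]+(1-\sigma)\big(|\eta|^2+\tfrac12|\xi|^2\big)-o(1)(|\xi|^2+|\eta|^2).
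\]
As $1-\sigma\ge\delta$, (iii) follows from \eqref{square}. If $\beta=0$, then $D_mD_ph=0$, $D_pD_ph\ge0$ and $\tilde B=B$, and (iii) follows from the formula for $DA$.

\emph{The assumptions.} (A1) follows from \eqref{derivs}. If $K=1$, then $D_pD_ph=I$. If $K>1$, the spectrum of $D_pD_ph$ lies in $[K^{-1}+\delta(1-K^{-1})-o(1),1+o(1)]$, and the ratio of these endpoints is at most $K$. If $\beta>0$, then $|D_mD_ph|\le(1-\delta)\beta+o(1)\le\beta$. Since $|\Sigma|\le\ell$ and the mean is $1$-Lipschitz for $\cW_1$, (A2) holds.

For (A3), write $D$ as the integral of a derivative along the segment between the two pairs. The terms in $\Sigma$ cancel. With $\bar\xi=\mathbb E\xi$, the integrand is
\begin{equation}\label{integrand}
\|\xi-\bar\xi\|^2+\mathbb E\big[\eta\cdot(D_pD_ph\,\eta+D_mD_ph\,\bar\xi)+\bar\xi\cdot DA\,\bar\xi\big],
\end{equation}
which is non-negative by (iii). Also $\ip{G(X_1)-G(X_2)}\xi=\|\xi-\bar\xi\|^2+\bar\xi\cdot P\bar\xi\ge0$.

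Finally, $D_ph-p$ is bounded and $h\le|p|^2+C'$ for some $C'$. So $L\ge\frac14|v-\Sigma x|^2+\frac12|x-m|^2+x\cdot A(m)-C'$, and (A4) follows.
\end{proof}

We obtain linear models by choosing the growing solution first.

\begin{lemma}[A model with a given mode]\label{mode}
Let $\lambda,z_*,a$ satisfy {\rm(M1)} and {\rm(M2)}. Let $e^*=(\xi^*,\eta^*):J\to\C^2$ be smooth, with $\xi^*$ nowhere zero. Put $v=\dot\xi^*-\Sigma\xi^*-a\eta^*$, $w=\dot\eta^*+\Sigma^\top\eta^*$ and $\mathfrak d=\operatorname{dist}(\xi^*,\R\dot x_*)$. Assume that
\begin{gather}
|v|\le\beta\mathfrak d,\qquad\mathfrak d\ge\tfrac12|\xi^*|,\qquad|w|+|\eta^*|\lesssim|\xi^*|,\qquad\xi^*(T)\cdot\eta^*(T)\le0,\label{c1}\\
w\cdot\xi^*=\tfrac14v\cdot a^{-1}v,\label{c2}\\
w\cdot\dot x_*+(\ddot y_*+\Sigma^\top\dot y_*)\cdot\xi^*=0.\label{c3}
\end{gather}
Then these data extend to a linear model with $|B|+|P|\lesssim1$, $\dot e^*=\cJ e^*$ and $\eta^*(T)=-P\xi^*(T)$.
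\end{lemma}

\begin{proof}
Let $O$ be the orthogonal projection onto the plane spanned by $\dot x_*$ and $\xi^*$. Define $b=bO$ by $b\dot x_*=0$ and $b\xi^*=v$. Then $|b|=|v|/\mathfrak d\le\beta$. Define $B_1=B_1O$ by
\[
B_1\dot x_*=\ddot y_*+\Sigma^\top\dot y_*,\qquad B_1\xi^*=w-\tfrac14b^\top a^{-1}v .
\]
By (M1), $|B_1\dot x_*-\dot x_*|\le|\dot x_*|$. So $\dot x_*\cdot B_1\dot x_*\ge0$, and $|B_1|\lesssim1$ by \eqref{c1}. By \eqref{c2} and \eqref{c3}, $\xi^*\cdot B_1\xi^*=0$ and $\xi^*\cdot B_1\dot x_*+\dot x_*\cdot B_1\xi^*=0$. Hence $\tilde B=B_1-B_1^\top(I-O)$ satisfies $x\cdot\tilde Bx=Ox\cdot B_1Ox\ge0$, and it agrees with $B_1$ on the plane. Take $B=\tilde B+\frac14b^\top a^{-1}b$ and $Px=-(\eta^*(T)/\xi^*(T))\,\Pi x$.
\end{proof}

\subsection{The extremal modes}\label{s:modes}
We use the equality case of Kantorovich's inequality:
\begin{quote}
$(*)$ If $u,u'\in\C\setminus\{0\}$ satisfy $|u|=\sqrt K|u'|$ and $u\cdot u'=\vartheta|u||u'|$, then some real symmetric $2\times2$ matrix with eigenvalues $1$ and $K^{-1}$ maps $u$ to $u'$.
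\end{quote}
Indeed, up to an isometry and a dilation, $u=(1,\sqrt K)$ and $u'=(1,K^{-1/2})$. For a $2\times2$ matrix $a_0$, let $a_0^\sharp(t)$ be its conjugate by the rotation through $\arg\xi^*(t)$, extended by the identity on $\C^\perp$. Thus $a_0^\sharp(u\xi^*)=(a_0u)\xi^*$ for $u\in\C$.

\begin{lemma}\label{growth}
In each of the cases {\rm(I)--(III)} there are data satisfying the hypotheses of Lemma \ref{mode}, with $z_*=0$ and $|\xi^*(T)|\asymp S(T)$. On $[0,2]$, the $C^1$ norms of $a$ and $e^*$ are $\lesssim1$.
\end{lemma}

\begin{proof}
When $z_*=0$, conditions (M1) and \eqref{c3} hold trivially, and $\mathfrak d=|\xi^*|$.

\emph{Case} (I). Let $\lambda=0$, $s=t+2$, $\omega=\sqrt{\alpha(1-\alpha)}$, and
\[
\xi^*=s^{\alpha+i\omega},\qquad\eta^*=\sqrt K(-\alpha+i\omega)\,\xi^*/s .
\]
For $K=1$ take $a=I$. For $K>1$, the angle between $-\alpha+i\omega$ and $\alpha+i\omega$ has cosine $1-2\alpha=\vartheta$. So $(*)$ gives $a=a_0^\sharp$ with $a\eta^*=\dot\xi^*$. In both cases $v=0$, and $w=-i\sqrt K\omega\,\xi^*/s^2$ is orthogonal to $\xi^*$. Thus \eqref{c1} and \eqref{c2} hold.

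In the other two cases we arrange that
\begin{equation}\label{neutral}
\dot\xi^*=\Sigma\xi^*-a\eta^*,\qquad\xi^*\cdot\eta^*\ \text{is constant}.
\end{equation}
Then $v=-2a\eta^*$ and $w\cdot\xi^*=\eta^*\cdot a\eta^*$, which is \eqref{c2}.

\emph{Case} (II). Let $\lambda=0$, $a=I$, $s=t+2+1/\beta$, $\xi^*=\sqrt s$ and $\eta^*=-\dot\xi^*$. Then $\xi^*\cdot\eta^*=-\frac12$ and $|v|=|\xi^*|/s\le\beta|\xi^*|$.

\emph{Case} (III). Let $\lambda=\ell$ if $\beta>0$, and $\lambda=\ell e^{i/\sqrt T}$ if $\beta=0$. By $(*)$ there is a matrix that maps $\sqrt K\,i$ to $\frac{K-1}{K+1}+i\vartheta$. Let $a_0(t)$ equal this matrix for $t\le T-2$, equal the identity for $t\ge T-1$, and be a smooth convex combination in between. Choose $k(t)\ge0$ so that $k|a_0i|$ decreases smoothly from $\beta/2$ to $\beta/4$ on $[T-2,T-1]$, and is constant before and after. Both transitions are fixed functions of $t-T$. Define
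\[
\dot\xi^*=\big(\lambda+k\,(a_0i)\big)\xi^*,\qquad\xi^*(0)=1,\qquad\eta^*=-ik\xi^*,\qquad a=a_0^\sharp .
\]
Then \eqref{neutral} holds with $\xi^*\cdot\eta^*=0$, and $|v|=2k|a_0i||\xi^*|\le\beta|\xi^*|$. For $t\le T-2$,
\[
\tfrac d{dt}\log|\xi^*|=\operatorname{Re}\lambda+\tfrac\beta2\tfrac{K-1}{K+1}=\gamma+O(1/T).
\]
Hence $|\xi^*(T)|\asymp e^{\gamma T}$. The remaining bounds are clear from the formulas.
\end{proof}

\section{Proofs of the lower bounds}\label{s:low}

\subsection{Proof of Theorem \ref{lowerN}}
We add a force that vanishes at $N$-atomic measures and excites the growing mode. We may assume $e_N(\rho_0)>0$.

\emph{Step 1: the force.} Take the model given by Lemmas \ref{mode} and \ref{growth}. Fix a cut-off $0\le\varrho\le1$, equal to $1$ on $[0,1]$ and supported in $(-1,2)$. Replace $B$ by $B+\varrho\Pi$. Since $z_*=0$, the result is again a linear model, and now $\xi\cdot\tilde B\xi\ge\varrho|\Pi\xi|^2$.

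Fix a smooth $\zeta$ with $\zeta=0$ for $t\le0$ and $\zeta=1$ for $t\ge1$. With the new $B$, put
\[
\xi'=\zeta\xi^*,\qquad\eta'=\zeta\eta^*+\dot\zeta a^{-1}\xi^*,\qquad f=\dot\eta'+\Sigma^\top\eta'-B\xi' .
\]
Then
\begin{equation}\label{meanlin}
\dot\xi'=(\Sigma+b)\xi'+a\eta',\qquad\dot\eta'=B\xi'-\Sigma^\top\eta'+f,\qquad\xi'(0)=0,\qquad\eta'(T)=-P\xi'(T).
\end{equation}
The function $f$ takes values in $\C$, vanishes for $t\le0$, is $\lesssim1$ on $[0,1]$, and equals $-\varrho\xi^*$ for $t\ge1$. So $|f|\lesssim\varrho$.

\emph{Step 2: the motion about the mean.} Let $\mathsf S$ be the symmetric non-negative solution of the Riccati equation
\[
-\dot{\mathsf S}=I+\Sigma^\top\mathsf S+\mathsf S\Sigma-\mathsf Sa\mathsf S,\qquad\mathsf S(T)=I .
\]
Its largest eigenvalue $s$ satisfies $-\dot s\le1+2\ell s-s^2/K$, so $|\mathsf S|\lesssim1$. Let $\dot\Phi=(\Sigma-a\mathsf S)\Phi$ with $\Phi(0)=I$, and let $\Psi=-\mathsf S\Phi$. Then
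\begin{equation}\label{centlin}
\dot\Phi=\Sigma\Phi+a\Psi,\qquad\dot\Psi=\Phi-\Sigma^\top\Psi,\qquad\Psi(T)=-\Phi(T).
\end{equation}
Moreover $|\Phi^{-1}|\le C_1$ on $[0,2]$, with $C_1\lesssim1$. Put $\bar e=e_N(\rho_0)/C_1$.

\emph{Step 3: the two games.} Let $(H^0,g)$ be given by Lemma \ref{real}. For small $c_1,\varepsilon>0$ define
\[
\phi(\mu)=\min\{\varepsilon\bar e,e_N(\mu)\},\qquad H^1=H^0-c_1\phi(\mu)\,x\cdot f(\theta(m(\mu))),
\]
where $f\circ\theta$ is extended by zero. The two Hamiltonians agree at $N$-atomic measures, and $D_pH^1=D_pH^0$. The function $\phi$ is $1$-Lipschitz for $\cW_1$. Hence $(H^1,g)$ satisfies (A1), (A2) and (A4), with $\Lambda\lesssim1$ when $\varepsilon$ is small.

We check (A3). Since $\phi$ is translation invariant, along a segment with direction $\xi$ it is Lipschitz with constant $\|\xi-\bar\xi\|$. The new term therefore changes \eqref{integrand} by at most
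\[
Cc_1\varrho(\theta)|\Pi\bar\xi|\,\|\xi-\bar\xi\|+C'\varepsilon|\bar\xi|^2,
\]
where $C'$ depends on $T$ and $\rho_0$. By Lemma \ref{real}(iii), the expression \eqref{integrand} is at least
\[
\|\xi-\bar\xi\|^2+\tfrac18\varrho(\theta)|\Pi\bar\xi|^2+\tfrac\delta8|\bar\xi|^2 .
\]
So (A3) holds for some $c_1\asymp1$ and all $\varepsilon$ that are small in terms of $\delta$, $T$ and $\rho_0$.

\emph{Step 4: the equilibria.} Let $\Xi$ be a random variable such that $\Xi+m(\rho_0)$ has law $\rho_0$. It is bounded and centred. For $j=0,1$ put
\[
\mathsf X^j=x_*+\varepsilon(\Phi\Xi+jc_1\bar e\,\xi'),\qquad\mathsf Y^j=y_*+\varepsilon(\Psi\Xi+jc_1\bar e\,\eta').
\]
Both curves start from $x_*(0)+\varepsilon\Xi$ and satisfy the terminal condition exactly. Also $\theta(\mathbb E\mathsf X^j(t))=t$. For $t\in[0,2]$ we have $e_N(\cL_{\mathsf X^j(t)})\ge\varepsilon e_N(\rho_0)/C_1$, so $\phi=\varepsilon\bar e$ wherever $f\ne0$.

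By Taylor's formula, Lemma \ref{real}(ii), \eqref{meanlin} and \eqref{centlin}, the pair $(\mathsf X^j,\mathsf Y^j)$ solves the system for $H^j$ with residual at most $\varepsilon(C'\delta+C''\varepsilon)$. Here $C'$ is independent of $\delta$ and $\varepsilon$, and $C''$ is independent of $\varepsilon$. By Proposition \ref{forced}, the distance to the exact solution with the same initial datum obeys a bound of the same form. Choose first $\delta$ and then $\varepsilon$ small. At time $T$, the means of the two exact solutions then differ by at least
\[
\tfrac12\varepsilon c_1\bar e\,|\xi^*(T)|\gtrsim\varepsilon\,S(T)\,e_N(\rho_0).
\]
Finally apply \eqref{scale} with $\mathcal Tx=x_*(0)+\varepsilon(x-m(\rho_0))$. The initial law becomes $\rho_0$, and distances are divided by $\varepsilon$. Since $\cW_1$ dominates the distance between means, the theorem follows. \qed

\subsection{The leading term of the time-step error}
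We identify constant random variables with points of $\R^d$. Then $(V,W)$ restricts to a vector field $\mathcal F$ on $\R^{2d}$.

\begin{lemma}\label{asym}
Fix $T$. Consider games, indexed by $\delta\in(0,1)$, with a common smooth deterministic solution $Z_*=(x_*,y_*)$ of \eqref{ham}. Suppose that their fields $\mathcal F$ are smooth near $Z_*$, with Jacobians $\cJ_\delta(t)\to\cJ(t)$ uniformly as $\delta\to0$. Suppose also that $G$ is affine on $\R^d$ with matrix $P$. Assume that every solution $e=(\xi,\eta)$ of
\begin{equation}\label{bvp}
\dot e=\cJ\big(e+\tfrac12(\dot x_*,-\dot y_*)\big),\qquad\xi(0)=0,\qquad\eta(T)=-P\xi(T)
\end{equation}
has $\max|\xi|>\mathfrak m$. Then, for some $\delta$, the scheme started from $x_*(0)$ has $\liminf_{\tau\to0}\Err/\tau>\mathfrak m$.
\end{lemma}

\begin{proof}
Suppose not, and fix $\delta$. Along a sequence $\tau\to0$ we have $\Err\le(\mathfrak m+o(1))\tau$. Write $\hat Z=(\hat X,\hat Y)$, $\bar Z=(\bar X,\bar Y)$ and $e_\tau=(\hat Z-Z_*)/\tau$. Then $|e_\tau|\le\mathfrak m+o(1)$, and $e_\tau$ satisfies the boundary conditions in \eqref{bvp}. Moreover,
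\[
\dot e_\tau=\frac{\mathcal F(\bar Z)-\mathcal F(Z_*)}\tau=\cJ_\delta\Big(e_\tau+\frac{\bar Z-\hat Z}\tau\Big)+O(\tau),\qquad\frac{\bar Z-\hat Z}\tau=\big(s_\tau\dot{\hat X},-(1-s_\tau)\dot{\hat Y}\big),
\]
where $s_\tau=(t_n-t)/\tau$ on $(t_{n-1},t_n)$. Here $s_\tau\to\frac12$ weakly, and $\dot{\hat Z}\to\dot Z_*$ uniformly. By Arzel\`a--Ascoli, a subsequence converges to a solution of \eqref{bvp}, with $\cJ_\delta$ in place of $\cJ$, that is bounded by $\mathfrak m$. Letting $\delta\to0$ and using compactness again gives a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{lowertau}}
In each case we give games with $\Lambda\lesssim1$ and $M_*\lesssim1$, and we bound $\max|\xi|$ from below for every solution of \eqref{bvp}. The theorem then follows from Lemma \ref{asym}, after a rescaling \eqref{scale} by a factor $\asymp1$ that makes $M_*\le1$.

\medskip
\emph{Case} (I). Let $T\ge64$ and $\Delta=T^{-1/3}$. Take a smooth function $0\le k\le\frac14$, supported in $[T-\Delta,T]$, with $\bar k=\int k\ge\Delta/8$. Let $z_*$ be real, vanish for $t\le T-\Delta$, and satisfy $\dddot z_*=-ke^{t-T}$. Then $-\Delta/2\le\dot z_*\le0$ on $J$. Take $\lambda=0$, $a=I$, $b=0$, and
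\[
B=\begin{pmatrix}1-k\dot z_*e^{T-t}&k\\-k&0\end{pmatrix},\qquad P=\begin{pmatrix}0&-\bar k\\\bar k&0\end{pmatrix}
\]
in the first two coordinates, with all other entries zero. Condition (M1) reads $|ke^{t-T}+\dot z_*|<e^{t-T}$, and it holds. Conditions (M2)--(M4) are immediate. Lemma \ref{real} gives games with $h=\frac12|p|^2$.

Since $B\dot x_*=\dddot x_*$, problem \eqref{bvp} reduces to
\[
\ddot\xi=B\xi,\qquad\xi(0)=0,\qquad\dot\xi(T)=-P\xi(T)-\tfrac12\ddot x_*(T).
\]
The second component $\xi_2$ is linear on $[0,T-\Delta]$. Integrating $\ddot\xi_2=-k\xi_1$ backwards from $T$ gives
\[
\frac{\xi_2(T-\Delta)}{T-\Delta}=\int_{T-\Delta}^Tk(t)\Big[\tfrac12e^{t-T}+\xi_1(t)-\xi_1(T)\Big]dt .
\]
Let $\bar r=\max|\xi|$. On $[T-\Delta,T]$ we have $|\dot\xi_1|\le\frac12+C\Delta\bar r$. As $\Delta\le\frac14$, the bracket is at least $\frac14-C\Delta^2\bar r$. So either $C\Delta^2\bar r\ge\frac18$, or $\bar r\ge(T-\Delta)\bar k/8$. In both cases $\bar r\gtrsim T^{2/3}$.

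\medskip
\emph{Case} (II). Let $\omega=\beta/2$, and let $\operatorname{pr}$ be the nearest-point projection of $\C$ onto the disc of radius $2$. With $m=m(\mu)$, take
\[
H=\tfrac12|p|^2+2\omega\,p\cdot\big(i\operatorname{pr}(\Pi m)\big)-\tfrac{\omega^2}2|x|^2,\qquad g=\tfrac12|x-m|^2+\omega\,x\cdot(i\,\Pi m).
\]
Then $D\ge\|\eta\|^2-2\omega\|\xi\|\|\eta\|+\omega^2\|\xi\|^2\ge0$. The other assumptions are checked as in Lemma \ref{real}, with $K=1$ and $\ell=0$.

The pair $x_*=e^{i\omega t}$, $y_*=-i\omega x_*$ in $\C$ solves \eqref{ham}, and the field is linear near it. We apply Lemma \ref{asym} to this single game. The $\C$-component of \eqref{bvp} gives
\[
\ddot\xi-2i\omega\dot\xi-\omega^2\xi=-i\omega^3e^{i\omega t}.
\]
So $e^{-i\omega t}\xi$ has constant second derivative $-i\omega^3$. Its second difference at the points $0,T/2,T$ has modulus $\omega^3T^2/4$. Hence $\max|\xi|\ge\omega^3T^2/16$.

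\medskip
\emph{Case} (III). We keep $\lambda$, $a$ and $e^*$ from the proof of Lemma \ref{growth}, and bend the curve $x_*$ near the final time. For $t\ge T-1$ we have $a=I$, $k=\beta/4$, $\dot\xi^*=(\lambda+ik)\xi^*$ and $\eta^*=-ik\xi^*$.

Fix a smooth convex non-decreasing function $U_0$ that vanishes on $(-\infty,-\frac12]$ and has $U_0'(0)>0$. Put $U(t)=c_2U_0(t-T)$ and $\nu=2kU+i\dot U$. Let $z_*=0$ for $t\le T-\frac12$, and let
\[
\dot z_*=\nu\,\frac{\xi^*}{|\xi^*(T)|},\qquad\text{so that}\qquad\Pi\dot y_*=(\dot\nu+ik\nu)\frac{\xi^*}{|\xi^*(T)|}.
\]
For a small $c_2\asymp1$, condition (M1) holds and $|\dot z_*|\le e^{t-T}$. The latter gives $\mathfrak d\ge\frac12|\xi^*|$. Where $\dot z_*\ne0$ we have $|v|=\frac\beta2|\xi^*|$, so \eqref{c1} holds. Condition (M2) holds, and \eqref{c2} is unchanged. Since $\operatorname{Re}(\dot\nu+2ik\nu)=0$,
\[
\xi^*\cdot\dot y_*+\eta^*\cdot\dot x_*=0 .
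\]
For $t\ge T-1$, differentiate this identity using $\dot\xi^*=\Sigma\xi^*-\eta^*$ and $\ddot x_*=\dot y_*+\Sigma\dot x_*$. The result is \eqref{c3}, which is trivial at earlier times. Lemmas \ref{mode} and \ref{real} now provide the games. The matrix $P=ik\Pi$ is skew-symmetric, and $|\dot x_*|+|\dot y_*|\lesssim e^{t-T}$.

Consider the symmetric form $[(\xi,\eta),(\xi',\eta')]=\xi\cdot\eta'+\xi'\cdot\eta$. By \eqref{square}, the quadratic form $e\mapsto[\cJ e,e]$ is non-negative. It vanishes at $e^*$, because $[\cJ e^*,e^*]=\frac d{dt}(\xi^*\cdot\eta^*)=0$. Hence $[\cJ e,e^*]+[e,\cJ e^*]=0$ for every $e$. For a solution of \eqref{bvp} we obtain
\[
\tfrac d{dt}[e,e^*]=\tfrac12(\dot y_*\cdot\dot\xi^*-\dot x_*\cdot\dot\eta^*)=\frac{|\xi^*|^2}{2|\xi^*(T)|}\Big(2k\operatorname{Re}\lambda\;\dot U+(k+\operatorname{Im}\lambda)\ddot U\Big).
\]
Both terms on the right are non-negative. We have $[e,e^*](T)=0$ because $P$ is skew-symmetric, and $[e,e^*](0)=\xi^*(0)\cdot\eta(0)$. Integrating gives
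\[
|\eta(0)|\gtrsim(\beta/4+\operatorname{Im}\lambda)\,e^{\gamma T}.
\]

Finally apply Lemma \ref{energy} to $e$, with $(v,w)=\cJ e$. Condition \eqref{basic} follows from \eqref{square}, we have $E(T)=0$, and the residual is $R(t)\lesssim e^{t-T}$. Thus $|\eta(0)|^2\lesssim1+\max|\xi|$. For large $T$ we conclude that $\max|\xi|\gtrsim e^{2\gamma T}$ if $\beta>0$. If $\beta=0$, then $\operatorname{Im}\lambda\asymp T^{-1/2}$, and $\max|\xi|\gtrsim e^{2\gamma T}/T$. \qed

\end{document}
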